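# On 2D Phase Retrieval Without Combinatorial Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real $N\times N$ image has $2N^2-2N+1$ distinct autocorrelation values. Kogan, Eldar and Oron showed that $N^2+1$ linear measurements of the autocorrelation already determine almost every image, but their reconstruction searches through exponentially many candidates. We ask whether such a search is the price of using so few measurements, and show that it is not. We give an explicit set of $N^2+1$ autocorrelation values that determines almost every image, and from which a random image is recovered in polynomial time with high probability. We then show that a bound on the pixel values can replace the extra measurement: $N^2$ Fourier intensity samples, one per pixel, suffice for polynomial-time recovery. This count is optimal. Without the bound, exactly $N^2+1$ intensity samples are needed for almost-everywhere uniqueness. The algorithms reduce the ambiguity to a single partition equation, solve it by lattice reduction, and read polynomially many bits of each measurement.

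## I. Introduction

Phase retrieval, the reconstruction of a signal from its Fourier magnitude, arises in optics, crystallography and astronomy [2], [3]. For a finitely supported signal, knowing the Fourier magnitude amounts to knowing the autocorrelation. In 1D, exponentially many signals share an autocorrelation [4]. In 2D, almost every signal is determined up to trivial ambiguities [5], [6].

Kogan, Eldar and Oron [1] found that about half of the 2D data is enough for uniqueness. The 1D autocorrelation of a vectorized $N\times N$ image consists of $N^2$ numbers, and one additional value of the 2D autocorrelation removes the ambiguity for almost every image. To find the image, they test the additional value against all solutions of the 1D problem, of which there may be $2^{N^2-2}$. When the whole autocorrelation is given, one can instead factor a bivariate polynomial [7], and for exact rational data the factorization takes polynomial time [8]. Factorization, however, starts from all $2N^2-2N+1$ values.

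This suggests a question: *can an image be recovered efficiently from as few measurements as are used in* [1]? For related problems the answer goes both ways. A real vector of length $n$ is efficiently recoverable from $n+1$ phaseless Gaussian measurements [17], [18], by arguments that rely on the randomness of the measurement vectors. On the other hand, phaseless interpolation of a polynomial of degree $n$ from $(1+c)n+2$ points is NP-complete for $0\le c<1$ [20].

We answer the question affirmatively, for measurements of our own choosing. First, $N^2+1$ explicit autocorrelation values give both almost-everywhere uniqueness and polynomial-time recovery (Theorem 3). Second, a bounded random image can be recovered in polynomial time from only $N^2$ Fourier intensity samples (Theorem 7). Third, $N^2-1$ measurements never suffice, and for unbounded images the least number of intensity samples is $N^2+1$ (Theorem 8). To our knowledge, these are the first polynomial-time guarantees for unmasked 2D Fourier phase retrieval at the minimal number of measurements.

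Several ingredients come from earlier work. The recursion that fills in an image from a *known* border is due to Hayes and Quatieri [9]; see also Fienup [10]. Zero-sum relations among roots are an established tool in polynomial factorization. Chèze [11] solved them by lattice reduction, and toric versions, to which our Proposition 1 belongs, appear in [12], [13]. Our lattice is that of Lagarias and Odlyzko [15], analyzed in the manner of Frieze [16]. Such lattices were used for other phase retrieval problems in [17]–[19]. Our contributions are measurement sets that waste no data, a proof that the resulting strongly dependent partition weights have no spurious small relations, and the matching lower bounds.

Section II fixes the notation and the model. Section III reduces the problem to a partition equation. Sections IV and V treat autocorrelation values and intensity samples, respectively. The probabilistic estimates are proved in the Appendix.

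## II. Phase Retrieval from Partial Measurements

### A. The 2D Problem

Let $N\ge4$ and $d=N-1$. We identify a complex $N\times N$ matrix $Z$ with the polynomial $Z(z,w)=\sum_{m,n=0}^d Z[m,n]z^mw^n$. Its reversal is $\tilde Z[m,n]=Z[d-m,d-n]$, without conjugation. Put
$$P(z,w)=Z(z,w)\tilde Z(z,w)=\sum_{k,l=0}^{2d}p[k,l]z^kw^l .$$
Then
$$p[k,l]=p[2d-k,2d-l]. \tag{1}$$
If $Z=X$ is a real image with autocorrelation $R$, then $p[k,l]=R(d-k,d-l)$. A *Fourier intensity sample* of $X$ is a value $|X(z,w)|^2$ with $|z|=|w|=1$. It is a linear function of $R$.

The matrices $\pm X,\pm\tilde X$ share the same $R$. Uniqueness and recovery are always meant up to these trivial ambiguities.

We expand by rows,
$$Z=\sum_k a_k(w)z^k,\qquad \tilde Z=\sum_k b_k(w)z^k,\qquad P=\sum_kP_k(w)z^k,$$
and write $f(z)=Z(z,0)$, $g(z)=\tilde Z(z,0)$ and $Q(z)=P(z,0)$. The polynomials $a_0,b_0,f,g$ are the four edges of $Z$, and together form its *border*. They satisfy
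$$P_0=a_0b_0,\qquad P_1=a_1b_0+a_0b_1,\qquad Q=fg. \tag{2}$$
We call $Z$ *regular* if $P_0$ and $Q$ each have $2d$ distinct nonzero roots.

### B. Signal Model and Precision

A *$\rho$-random image* has independent entries in $[-1,1]$, each with a density bounded by $\rho$. One example is an arbitrary image with entries in $[-\frac12,\frac12]$, perturbed by independent uniform noise of width $1/\rho$. We allow a failure probability $\delta<1$, take $\rho$ and $1/\delta$ to be positive integers, and set
$$\lambda=\log_2(N\rho/\delta).$$

Algorithms receive rational approximations of the measurements, and running time is counted in bit operations. The approximation errors are arbitrary, subject to the stated bound. Vectors and polynomials carry the maximum norm on their coefficients, and linear maps carry the induced norm.

We use two standard algorithms. The complex roots of a polynomial with Gaussian rational coefficients can be found to within $2^{-B}$ in time polynomial in $B$ and the input length [23]. Given a basis of an integer lattice of rank $\nu$, the LLL algorithm finds in polynomial time a nonzero lattice vector at most $2^{(\nu-1)/2}$ times as long, in Euclidean length, as the shortest one [14].

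## III. Reformulating the 2D Problem as a Partition Problem

### A. From the Border to a Single Equation

Let $Z$ be regular. We write $\alpha$ for roots of $P_0$ and $\beta$ for roots of $Q$, and keep the two lists separate even if some values coincide. By (2), finding the border means solving two 1D factorization problems. Their solution is recorded by the *sign vector* $\varepsilon\in\{\pm1\}^{4d}$, which equals $+1$ at the roots of $a_0$ and $f$, and $-1$ at the roots of $b_0$ and $g$. The sign vector of $\tilde Z$ is $-\varepsilon$.

Define $v\in\mathbb C^{4d}$ by
$$v_\alpha=\frac{P_1(\alpha)}{\alpha P_0'(\alpha)},\qquad v_\beta=-\beta-\beta^{-1}. \tag{3}$$
This vector depends only on $P_0$, $P_1$ and $Q$. Below, a sum or product indexed by a polynomial runs over its roots, and $\langle\kappa,v\rangle=\sum_j\kappa_jv_j$.

**Proposition 1.** *If $Z$ is regular, then*
$$\langle\varepsilon,v\rangle=0. \tag{4}$$
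*Moreover, $P_0$, $Q$ and $\varepsilon$ determine the border of $Z$ up to a global sign.*

*Proof.* At a root of $a_0$, (2) gives $v_\alpha=a_1(\alpha)/(\alpha a_0'(\alpha))$. This is the residue of $a_1(w)/(wa_0(w))$ at $\alpha$. The residue at $0$ is $Z[1,0]/Z[0,0]$, and the finite residues sum to $Z[1,d]/Z[0,d]$. By Vieta's formulas these two ratios are $-\sum_f\beta^{-1}$ and $-\sum_g\beta$. This gives the first of the identities
$$\sum_{a_0}v_\alpha=\sum_f\beta^{-1}-\sum_g\beta,\qquad \sum_{b_0}v_\alpha=\sum_g\beta^{-1}-\sum_f\beta. \tag{5}$$
The second is the first applied to $\tilde Z$. Their difference is (4).

Next let $c=Z[0,0]$. The polynomials $a_0$ and $g$ have the same leading coefficient $Z[0,d]$. Their constant terms are $c$ and $Z[d,d]=p[0,0]/c$. Hence
$$c^2=p[0,0]\,\frac{\prod_{a_0}\alpha}{\prod_g\beta},\qquad a_0=c\prod_{a_0}\Big(1-\frac w\alpha\Big),\qquad f=c\prod_f\Big(1-\frac z\beta\Big). \tag{6}$$
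The corresponding products for $b_0$ and $g$ have $p[0,0]/c$ in place of $c$. ∎

### B. From the Border to the Interior

Let $\mathcal V=\operatorname{span}(w,\dots,w^{d-1})$, and for $U\in\mathcal V$ put $\tilde U(w)=w^dU(1/w)$. For $1\le k\le d/2$, the interior entries of $(a_k,b_k)$ range over the space
$$\mathcal V_k=\begin{cases}\mathcal V\times\mathcal V,&k<d/2,\\ \{(U,\tilde U):U\in\mathcal V\},&k=d/2.\end{cases}$$
Its dimension $n_k$ is $2d-2$ or $d-1$, respectively, and $\sum_kn_k=(d-1)^2$.

We measure $p[k,l]$ on the set
$$\begin{aligned}\Omega={}&\{(k,0):0\le k\le2d\}\cup\{(0,l):1\le l\le2d-1\}\\&\cup\{(k,l):1\le k\le d/2,\ 1\le l\le n_k\}\cup\{(1,2d-1)\}.\end{aligned}$$
It has $4d+(d-1)^2+1=N^2+1$ elements. The last one is the value $R(N-2,-(N-2))$, which plays the role of the additional constraint in [1]. By (1), the values on $\Omega$ include all coefficients of $P_0$, $P_1$ and $Q$.

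Let $E_k$ extract the coefficients of $w,\dots,w^{n_k}$ from a polynomial. Define
$$L(U,V)=Ub_0+Va_0,\qquad \Delta_k=\det\big(E_kL|_{\mathcal V_k}\big),$$
where $\mathcal V_k$ has the interior entries as coordinates. Write $(a_k,b_k)=(a_k^\circ,b_k^\circ)+(U,V)$, where $a_k^\circ,b_k^\circ$ consist of the terms of degree $0$ and $d$. These terms belong to the border, and $(U,V)\in\mathcal V_k$. Since $P_k=\sum_{j=0}^ka_jb_{k-j}$,
$$E_kL(U,V)=E_k\Big(P_k-a_k^\circ b_0-b_k^\circ a_0-\sum_{j=1}^{k-1}a_jb_{k-j}\Big). \tag{7}$$
This is a square version of the recursion in [9].

**Theorem 2.** *Let $X$ be a regular real image with all $\Delta_k\ne0$. Suppose that $\pm\varepsilon$ are the only vectors in $\{\pm1\}^{4d}$ satisfying (4). Then the values on $\Omega$ determine $X$.*

*Proof.* An image $Y$ with the same values has the same $P_0,P_1,Q$. It is therefore regular and has the same vector $v$. By Proposition 1 its sign vector is $\pm\varepsilon$, and after applying a trivial ambiguity its border is that of $X$. Solving (7) for $k=1,\dots,\lfloor d/2\rfloor$ gives $Y=X$. ∎

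### C. An Example

Consider
$$X=\begin{pmatrix}6&11&6&1\\11&1&3&-10\\6&1&2&29\\1&-10&29&-20\end{pmatrix}.$$
Here $\Omega$ contains 17 of the 25 autocorrelation values. Both $P_0$ and $Q$ have the roots $-1,-2,-3,1,4,5$. In this order,
$$\begin{aligned}60\,(v_\alpha)&=(-690,\ 3030,\ -3050,\ 190,\ -2185,\ 2442),\\ 60\,(v_\beta)&=(120,\ 150,\ 200,\ -120,\ -255,\ -312).\end{aligned}$$
The signs $(+,+,+,-,-,-)$ give the sums $-1157$ and $1157$. Up to an overall sign, this is the only solution of (4). Formula (6) yields $c^2=(-120)(-6)/20=36$, and hence the border. The four interior pixels follow from (7) with $k=1$.

## IV. Recovery from $N^2+1$ Autocorrelation Values

Equation (4) is an instance of the partition problem, which is hard in the worst case. We now show that the instances arising from random images are easy.

**Theorem 3.** *Let $N\ge4$.*

1. *The $N^2+1$ values on $\Omega$ determine almost every real $N\times N$ image.*
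2. *There are an absolute constant $C$ and a deterministic algorithm for which the following holds with probability at least $1-\delta$ over a $\rho$-random image $X$. For every $B\ge1$, given the values on $\Omega$ to within $2^{-B-CN^2\lambda}$, the algorithm returns $X$ to within $2^{-B}$ in time polynomial in $N$, $\lambda$ and $B$.*

The algorithm has four steps.

1. Find the roots of $P_0$ and $Q$, and form $v$ by (3).
2. Find $\pm\varepsilon$ by lattice reduction.
3. Compute the border from (6).
4. Compute the interior from (7).

### A. Recovering the Border

We state the estimates in a form that also serves Section V. Fix an integer $H\ge1$ and make the following assumptions.

* $Z=TX$, where $X$ is $\rho$-random and $T$ is an invertible $N^2\times N^2$ matrix of Gaussian integers with $\|T\|,\|T^{-1}\|\le H$.
* Each $E_k$ maps polynomials of degree at most $2d$ to $\mathbb C^{n_k}$. Its matrix has integer entries of modulus at most $H$, and it is injective on $\operatorname{span}(w,\dots,w^{n_k})$.

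For Theorem 3, $T$ is the identity and $H=1$. Put
$$\Lambda=(NH\rho/\delta)^N.$$
A quantity is *moderate* if its modulus is at most $\Lambda^{O(1)}$. All implied constants are absolute. The next two results are proved in the Appendix.

**Proposition 4.** *There is an event $\mathcal G$ of probability at least $1-\delta/2$ on which the following hold.*

1. *$Z$ is regular, and each $E_kL|_{\mathcal V_k}$ has an inverse of moderate norm.*
2. *Every product of at most $2d$ factors $\alpha^{\pm1}$, $\beta^{\pm1}$ is moderate.*
3. *The roots, the vector $v$, and the borders given by (6) for $\pm\varepsilon$ are holomorphic functions of the coefficients of $P_0,P_1,Q$ on a polydisc of radius $\Lambda^{-O(1)}$ about the true coefficients. There the roots remain simple and nonzero, and these functions and their derivatives of order at most three are moderate.*

**Theorem 5.** *Let $\nu=4d$ and $K=2^{\nu/2+1}\nu$. There is a number $\theta=2^{-O(N^2)}\Lambda^{-O(1)}$ such that, with probability at least $1-\delta$, the event $\mathcal G$ occurs and*
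$$|\langle\kappa,v\rangle|>\theta\quad\text{for all }\kappa\in\mathbb Z^\nu\setminus\mathbb Z\varepsilon\text{ with }\|\kappa\|\le K. \tag{8}$$

We call $X$ *good* if $\mathcal G$ and (8) hold.

**Proposition 6.** *There is a number $\eta_0=2^{-O(N^2)}\Lambda^{-O(1)}$ with the following property. Let $X$ be good. Given $P_1$ to within $\eta_0$, and $P_0,Q$ to within $\eta\le\eta_0$, one can compute the border of one of $\pm Z,\pm\tilde Z$ to within $\Lambda^{O(1)}\eta$, in time polynomial in $N$, $\log\Lambda$ and $\log(1/\eta)$.*

*Proof.* Let $W=\lceil3\nu K/\theta\rceil$. By Proposition 4, a suitable $\eta_0$ allows us to compute $\hat v$ with $\|\hat v-v\|\le1/(2W)$. Consider the lattice in $\mathbb Z^{\nu+2}$ with basis
$$\big(e_j,\ \lfloor W\operatorname{Re}\hat v_j\rceil,\ \lfloor W\operatorname{Im}\hat v_j\rceil\big),\qquad 1\le j\le\nu,$$
where $e_j$ is the $j$th unit vector and $\lfloor\cdot\rceil$ denotes rounding. The last two coordinates are within $1$ of the real and imaginary parts of $Wv_j$.

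By (4), the lattice vector with coefficients $\varepsilon$ has length at most $\sqrt{\nu+2\nu^2}\le2\nu$. The LLL algorithm therefore returns a nonzero vector of length at most $K$. Its coefficient vector $\kappa$ satisfies $\|\kappa\|\le K$ and
$$W|\langle\kappa,v\rangle|\le K+\sqrt2\,\nu K\le3\nu K.$$
By (8), $\kappa$ is a nonzero multiple of $\varepsilon$, so its signs are $\pm\varepsilon$. We now evaluate (6). The error bound follows from part 3 of Proposition 4. ∎

### B. Proof of Theorem 3

A good image satisfies the hypotheses of Theorem 2. Taking $X$ uniform on the cube $[-1,1]^{N\times N}$ and letting $\delta\to0$ proves part 1 on the cube. By scaling, it holds on $\mathbb R^{N\times N}$.

For part 2, let $X$ be good and let the data have error at most $\eta\le\eta_0$. Proposition 6 gives the border to within $\Lambda^{O(1)}\eta$. Reversal exchanges $a_0$ and $b_0$, which only composes $L$ with $(U,V)\mapsto(V,U)$. The bounds on $(E_kL)^{-1}$ thus hold whichever of the four borders is found.

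We solve the systems (7) in turn, rounding to the working precision after each one. Each matrix has a moderate inverse, and each right-hand side is quadratic in entries already computed. As long as the error is below a suitable $\Lambda^{-O(1)}$, one step therefore multiplies it by at most a moderate factor. There are at most $d/2$ steps, so the final error is at most $\Lambda^{O(N)}\eta=2^{O(N^2\lambda)}\eta$. All requirements are met by $\eta=2^{-B-CN^2\lambda}$ with $C$ large. ∎

## V. Recovery from $N^2$ Fourier Intensity Samples

In Proposition 6, $P_1$ is needed only to the fixed accuracy $\eta_0$, however accurately we want the image. One measurement can therefore serve twice: its leading digits help to select $\varepsilon$, and its remaining digits help to determine the interior. We carry this out with intensity samples.

The map $\phi(t)=(t+\mathrm i)/(1+\mathrm it)$ sends the real line into the unit circle. For real $\zeta,\xi$, the number
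$$I(\zeta,\xi)=|X(\phi(\zeta),\phi(\xi))|^2$$
is thus an intensity sample. Let $H=(2N)^{2N}$ and $h=\Lambda^{-C}$, where $C$ is a sufficiently large absolute integer. Put $\Xi_1=\{1,\dots,2d-2\}$, and $\Xi_k=\{2d-n_k,\dots,2d-1\}$ for $k\ge2$. We sample $I$ on
$$\begin{aligned}S={}&\{(\zeta,0):\zeta=0,\dots,2d\}\cup\{(0,\xi):\xi=1,\dots,2d-1\}\\&\cup\{(kh,\xi):1\le k\le d/2,\ \xi\in\Xi_k\}.\end{aligned}$$
This set has $4d+(d-1)^2=N^2$ points and depends only on $N$, $\rho$ and $\delta$.

**Theorem 7.** *Let $N\ge5$. With probability at least $1-\delta$, a $\rho$-random image $X$ is determined among all images in $[-1,1]^{N\times N}$ by its $N^2$ samples on $S$. On the same event, for every $B\ge1$, a deterministic algorithm that is given these samples to within $2^{-B-\operatorname{poly}(N,\lambda)}$ returns $X$ to within $2^{-B}$ in time polynomial in $N$, $\lambda$ and $B$.*

### A. Proof of Theorem 7

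*Change of variables.* Define $Z=TX$ by
$$Z(z,w)=(1+\mathrm iz)^d(1+\mathrm iw)^dX(\phi(z),\phi(w)).$$
Then $T=M\otimes M$, where column $m$ of $M$ lists the coefficients of $(z+\mathrm i)^m(1+\mathrm iz)^{d-m}$. These are Gaussian integers of modulus at most $2^d$. The matrix $M$ is the $d$th symmetric power of $\left(\begin{smallmatrix}1&\mathrm i\\ \mathrm i&1\end{smallmatrix}\right)$, so $M^{-1}=2^{-d}\overline M$. Hence $\|T^{\pm1}\|\le N^24^d\le H$.

Reversal exchanges the factors $z+\mathrm i$ and $1+\mathrm iz$, so $T$ commutes with reversal. Since $(z+\mathrm i)(1+\mathrm iz)=\mathrm i(1+z^2)$, for real $\zeta,\xi$ we have
$$P(\zeta,\xi)=(-1)^d(1+\zeta^2)^d(1+\xi^2)^dI(\zeta,\xi).$$
The data are therefore the values of $P$ on $S$.

Let $E_k$ now denote evaluation on $\Xi_k$. The nodes are distinct nonzero integers smaller than $2N$, so the assumptions of Section IV-A hold. Suppose that $X$ is good. Here $\Lambda\ge2^{N^2}$, so $1/\theta$ and $1/\eta_0$ are moderate. Neither these numbers nor the moderate bounds below depend on the constant $C$ in $h$.

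*The border.* The first part of $S$ gives $Q$ by interpolation. By (1), $Q$ supplies the constant and leading coefficients of both $P_0$ and $P_1$. The second part of $S$ then gives $P_0$. Interpolation at these integer nodes amplifies errors by a moderate factor.

Each $\xi\in\{1,\dots,2d-1\}$ lies in $\Xi_k$ for $k=1$ or $k=2$. For every image in the cube,
$$\Big|P_1(\xi)-\frac{P(kh,\xi)-P_0(\xi)}{kh}\Big|\le\Lambda^{O(1)}h. \tag{9}$$
Data with error $\eta\le h^2$ thus give $P_1$ to within $\Lambda^{O(1)}h$, which is below $\eta_0$ for large $C$. Proposition 6 yields the border to within $\Lambda^{O(1)}\eta$. After applying a trivial ambiguity, we may assume that it is the border of $Z$.

*The interior.* We first describe the computation with exact data. For $k=1,\dots,\lfloor d/2\rfloor$ in turn, put $\zeta=kh$. We construct known polynomials $a^\circ,b^\circ$ such that
$$Z(\zeta,\cdot)=a^\circ+U,\qquad\tilde Z(\zeta,\cdot)=b^\circ+V,\qquad(U,V)\in\mathcal V_k,$$
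and
$$\|a^\circ-a_0\|,\ \|b^\circ-b_0\|,\ \|U\|,\ \|V\|\le\Lambda^{O(1)}h. \tag{10}$$

If $k<d/2$, obtain $a^\circ$ from $a_0$ by replacing its terms of degree $0$ and $d$ with those of $Z(\zeta,\cdot)$, which are known from the border. Define $b^\circ$ likewise. Then (10) follows from $\|Z\|\le H$.

If $k=d/2$, the polynomials $Z(jh,\cdot)$ and $\tilde Z(jh,\cdot)$ are already known for $0\le j<k$. They determine each column of $Z$ up to a scalar multiple of
$$\pi(z)=\prod_{j=0}^{k-1}(z-jh)(1-jhz).$$
We have $z^d\pi(1/z)=\pi(z)$ and $0<\pi(\zeta)\le\zeta$, and the coefficient of $z^k$ in $\pi$ is at least $1$. There is consequently a unique $U_0\in\mathcal V$ for which $Z^\circ=Z-\pi(z)U_0(w)$ has zero interior entries in row $k$. The matrix $Z^\circ$ is known, and $\|U_0\|\le H$. Take $a^\circ=Z^\circ(\zeta,\cdot)$, $b^\circ=\widetilde{Z^\circ}(\zeta,\cdot)$, $U=\pi(\zeta)U_0$ and $V=\tilde U$. Again (10) holds.

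In both cases $y_k=E_kP(\zeta,\cdot)$ is measured. The true pair $(U,V)$ is a fixed point of the map
$$\Psi(U,V)=(U,V)-(E_kL)^{-1}\Big(E_k\big[(a^\circ+U)(b^\circ+V)\big]-y_k\Big)$$
on $\mathcal V_k$. The derivative of $\Psi$ in the direction $(\dot U,\dot V)$ is
$$-(E_kL)^{-1}E_k\big[\dot U(b^\circ-b_0+V)+\dot V(a^\circ-a_0+U)\big].$$
By Proposition 4 and (10), there is a radius $r=\Lambda^{-O(1)}$, independent of $C$, with two properties for large $C$. The map $\Psi$ is $\frac12$-Lipschitz on the ball of radius $r$ about $0$, and the true pair has norm at most $r/3$. The true pair is then the only fixed point in the ball. Iteration from $0$ stays in the ball and gains at least one bit per step.

If $d$ is even, the last step gives $U_0$ and hence $Z$. If $d$ is odd, each column of $Z$ is now known at $d+1$ distinct points $(jh)^{\pm1}$, counting $0$ and $\infty$, and we interpolate. Finally, $X=T^{-1}Z$.

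With approximate data, a sufficiently small error in each evaluation of $\Psi$ changes the iterates by at most twice that error. The interpolations, the division by $\pi(\zeta)$ and the map $T^{-1}$ are linear maps with Gaussian rational matrices of bit size $\operatorname{poly}(N,\lambda)$. The steps with $k<d/2$ do not depend on one another. In total, $\operatorname{poly}(N,\lambda)$ bits are lost.

*Uniqueness.* Let $Y$ be an image in the cube with the same samples. Then $TY$ has the same $P_0$ and $Q$ as $Z$, so it is regular, with some sign vector $\varepsilon'$. By (9), its polynomial $P_1$ is within $\Lambda^{O(1)}h$ of that of $Z$. Applying (4) to $TY$ gives $|\langle\varepsilon',v\rangle|\le\Lambda^{O(1)}h\le\theta$, so $\varepsilon'=\pm\varepsilon$ by (8).

After applying a trivial ambiguity, the two borders agree. The bounds (10) hold for every image in the cube. At each step, $TY$ therefore gives a fixed point of the same map $\Psi$ in the same ball. Hence $Y=X$. ∎

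### B. Optimality

Neither the number of samples nor the restriction to the cube in Theorem 7 can be relaxed. Related thresholds are known for general real and complex frames [21], [22]. They do not apply here, because reversal is counted as a trivial ambiguity.

**Theorem 8.** *Let $N\ge5$.*

1. *For any $N^2-1$ linear measurements of $R$, almost every image lies on a curve of images with the same measurements.*
2. *For any $N^2$ intensity samples, almost every image shares its samples with a nontrivially different image in $\mathbb R^{N\times N}$.*
3. *The samples on $S$, together with one sample at almost any further frequency, determine almost every image in $\mathbb R^{N\times N}$.*

*Proof.* Let $\Phi$ be the measurement map on $\mathbb R^{N^2}$. Its Jacobian attains its largest rank outside a proper algebraic subset. If that rank is below $N^2$, the constant rank theorem gives a fiber of positive dimension through almost every point. This proves part 1, and also part 2 when $\det D\Phi\equiv0$.

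For the rest of part 2, assume $\det D\Phi\not\equiv0$. If $\Phi(Y)=0$, then the transform of $Y$ vanishes at every sampled frequency, so $\Phi(X+tY)=\Phi(X)$ for all $X$ and $t$. This forces $Y=0$. Being homogeneous, $\Phi$ is therefore proper.

The set $\Sigma=\{X:\tilde X=\pm X\}$ is a union of two subspaces of codimension at least two. Thus $\Phi(\Sigma)$ is closed and semialgebraic of codimension at least two, and its complement $\mathcal O$ is connected. The group of the four trivial ambiguities acts freely on $\Phi^{-1}(\mathcal O)$. The quotient is a manifold without boundary, which $\Phi$ maps properly to $\mathcal O$.

The number of preimages of a regular value under this map has constant parity, namely the degree modulo 2. A vector with negative entries has no preimage, so the parity is even. By Sard's theorem, and since $\Phi$ is a local diffeomorphism almost everywhere, almost every $X$ is mapped to a regular value in $\mathcal O$. The fiber of such an $X$ contains a second orbit.

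For part 3, let $\Phi$ be the sampling map on $S$. Theorem 7 and the first paragraph show that $\det D\Phi\not\equiv0$, so almost every $X$ has a finite fiber. By Theorem 3, for almost every $X$, each nontrivially different $Y$ in this fiber has a different autocorrelation. The intensities of $X$ and $Y$ then agree only on a null set of frequencies. Fubini's theorem completes the proof. ∎

## VI. Conclusion

Using the fewest possible measurements in 2D phase retrieval does not force a combinatorial search. The count $N^2+1$ of [1] can be achieved together with a polynomial-time algorithm. For bounded random images, uniqueness and efficient recovery both begin at exactly $N^2$ intensity samples.

These guarantees concern measurements known to polynomially many bits, and some of the frequencies in $S$ are exponentially close to one another. We make no claim of robustness at experimental noise levels. Two questions are left open: whether the particular measurements of [1] admit an efficient algorithm, and whether $N^2$ linear measurements of $R$ other than intensity samples can determine almost every unbounded image.

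## Appendix

### A. Proof of Proposition 4

We begin with a standard estimate. If $G$ is a nonzero polynomial in the entries of $X$, of degree at most $D$ and with Gaussian integer coefficients, then
$$\Pr\big(|G(X)|<t^D\big)\le2D\rho t,\qquad0<t\le1. \tag{11}$$
This is clear for constants, and we use induction on the number of variables. Let $G$ have degree $e$ in its last variable, with leading coefficient $G_1$ of degree at most $D-e$. Fix the other variables so that $|G_1|\ge t^{D-e}$. Then $|G|\ge t^D$ unless the last variable is within $t$ of one of $e$ complex roots. That has probability at most $2e\rho t$, which proves (11).

We apply (11) to the four corners of $Z$, to the resultants $\operatorname{Res}(P_0,P_0')$ and $\operatorname{Res}(Q,Q')$, and to the determinants $\Delta_k$. All of these are integer polynomials in the entries of $Z$.

None of them is identically zero. For the resultants, this holds because either pair $(a_0,b_0)$ or $(f,g)$ can be prescribed freely. For $\Delta_k$, take $(a_0,b_0)=(w^{d-1},1)$ if $k<d/2$, and $(a_0,b_0)=(0,1)$ if $k=d/2$. Then $L$ maps $\mathcal V_k$ bijectively onto $\operatorname{span}(w,\dots,w^{n_k})$, where $E_k$ is injective. Since $T$ is invertible, all these polynomials remain nonzero as polynomials in $X$.

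Their degrees sum to $4+4(4d-1)+(d-1)^2\le4N^2$. Put $t=\delta/(16N^2\rho)$, and let $\mathcal G$ be the event that each of them has modulus at least $t^D$, where $D$ is its degree. By (11), $\Pr(\mathcal G)\ge1-\delta/2$.

On $\mathcal G$ the matrix $Z$ is regular. Cramer's rule and Hadamard's inequality bound $(E_kL)^{-1}$, which proves part 1. Cauchy's root bound, applied to each edge and its reversal, gives $|\alpha|^{\pm1},|\beta|^{\pm1}\le1+H/t$. This proves part 2.

For part 3, write $\operatorname{Res}(P_0,P_0')=G_1P_0+G_2P_0'$, where $\deg G_2<2d$ and the coefficients of $G_2$ are, up to sign, minors of the Sylvester matrix. They are moderate. Evaluating at a root shows that $1/P_0'(\alpha)$ is moderate.

Also, $P_0''$ is moderate within distance $1$ of $\alpha$. For a suitable $r=\Lambda^{-O(1)}$ with $r\le|\alpha|/2$, we therefore have
$$|P_0'(w)-P_0'(\alpha)|\le\tfrac14|P_0'(\alpha)|\qquad\text{for }|w-\alpha|\le2r.$$
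The discs of radius $r$ about the roots are then disjoint, and $|P_0|\ge\frac34r|P_0'(\alpha)|$ on their boundaries. By Rouché's theorem, a perturbation of the coefficients of size $\Lambda^{-O(1)}$ leaves exactly one root in each disc. That root is simple and depends holomorphically on the coefficients. The same argument applies to $Q$.

On a polydisc of radius $\Lambda^{-O(1)}$, the expressions (3) and (6) are consequently holomorphic and moderate. The radicand in (6) does not vanish there, so it has a holomorphic square root. Cauchy's estimates on the polydisc of half the radius bound the derivatives. ∎

### B. Proof of Theorem 5

Fix $X\in\mathcal G$ and $\kappa$ as in (8). Continuing the roots, we regard $F_\kappa=\langle\kappa,v\rangle$ as a holomorphic function of the entries of $X$ in a complex neighborhood. Each root remains a root of the same edge. We first show that $F_\kappa$ is never too flat, and then that it is rarely small.

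**Proposition 9.** *Some partial derivative of $F_\kappa$ of order one or two has modulus at least $\Lambda^{-O(1)}$ at $X$.*

*Proof.* Since $\|T^{-1}\|\le H$, it suffices to find a direction of moderate norm in the entries of $Z$ along which the first or second derivative is that large.

Suppose first that $\kappa_\alpha\ne\kappa_{\alpha'}$ for two roots of $a_0$. Replace $a_1$ by $a_1+tU$, where
$$U(w)=wa_0(w)\Big(\frac1{w-\alpha}-\frac1{w-\alpha'}\Big).$$
This polynomial lies in $\mathcal V$ and has moderate coefficients. Since $d\ge3$, the change affects neither the border nor $b_1$. It adds $t$ to $v_\alpha$, subtracts $t$ from $v_{\alpha'}$, and fixes the other entries of $v$. The derivative of $F_\kappa$ is thus the nonzero integer $\kappa_\alpha-\kappa_{\alpha'}$. The case of two roots of $b_0$ is symmetric.

Otherwise $\kappa$ takes a constant value $\kappa_+$ on the roots of $a_0$ and a constant value $\kappa_-$ on those of $b_0$. By (5), throughout the neighborhood,
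$$F_\kappa=\sum_Q\big(A_\beta\beta^{-1}-B_\beta\beta\big),$$
where
$$(A_\beta,B_\beta)=\begin{cases}(\kappa_+-\kappa_\beta,\ \kappa_-+\kappa_\beta),&f(\beta)=0,\\(\kappa_--\kappa_\beta,\ \kappa_++\kappa_\beta),&g(\beta)=0.\end{cases}$$
If all these integers vanished, we would have $\kappa=\kappa_+\varepsilon$. So some pair is nonzero, by symmetry at a root $\beta$ of $f$.

Replace the first column $f$ by $f-tf/(z-\beta)$, a direction of moderate norm. This moves $\beta$ to $\beta+t$ and fixes the other roots of $Q$. If $A_\beta=0$, the first derivative of $F_\kappa$ is the nonzero integer $-B_\beta$. If $A_\beta\ne0$, the second derivative is $2A_\beta/\beta^3$, which has modulus at least $\Lambda^{-O(1)}$. ∎

By Propositions 4 and 9, there is a moderate $\Gamma\ge1$ with the following properties for all $X\in\mathcal G$ and all $\kappa$ in (8). On the polydisc of radius $1/\Gamma$ about $X$, the function $F_\kappa$ is holomorphic, and its derivatives of order at most three are bounded by $\Gamma$. At $X$, some derivative of order one or two has modulus at least $1/\Gamma$.

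Let $\mathcal F$ be the family of all the $F_\kappa$ and their first partial derivatives. It has at most $J=(N^2+1)(2K+1)^\nu=2^{O(N^2)}$ members, and it does not depend on how the roots are numbered. For $0<s,\gamma\le1$, let $\mathcal B(s,\gamma)$ be the event that $X\in\mathcal G$ and
$$|G(X)|\le s,\qquad|\partial_qG(X)|\ge\gamma$$
for some $G\in\mathcal F$ and some pixel $q$. We claim that
$$\Pr\mathcal B(s,\gamma)\le20N^2J\,\Gamma\rho\,s/\gamma^2. \tag{12}$$

Fix $q$ and condition on all other pixels. Divide $[-1,1]$ into at most $5\Gamma/\gamma$ intervals of length at most $\gamma/(2\Gamma)$. An interval that meets $\mathcal G$ lies in one of the polydiscs above. On it, every $G\in\mathcal F$ is single valued and satisfies $|\partial_q^2G|\le\Gamma$.

If $|\partial_qG|\ge\gamma$ at some point of the interval, then $\partial_qG$ stays within $\gamma/2$ of its value at that point. Hence $|G(x)-G(x')|\ge\gamma|x-x'|/2$ on the interval. The part of the interval where $|G|\le s$ thus has diameter at most $4s/\gamma$, and probability at most $4\rho s/\gamma$. Summing over intervals, functions and pixels proves (12).

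Finally, let $\tau=\delta/(80N^2J\,\Gamma^3\rho)$, and suppose that $X\in\mathcal G$ and $|F_\kappa(X)|\le\tau^3$. If some first derivative of $F_\kappa$ has modulus at least $\tau$, then $\mathcal B(\tau^3,\tau)$ occurs. Otherwise all first derivatives have modulus below $\tau\le1/\Gamma$. Some second derivative then has modulus at least $1/\Gamma$, and $\mathcal B(\tau,1/\Gamma)$ occurs.

By (12), these two events have total probability at most $40N^2J\,\Gamma^3\rho\tau=\delta/2$. The theorem follows with $\theta=\tau^3$. ∎
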